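\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{obse}[theo]{Observation}
\newtheorem{rema}[theo]{Remark}
\newtheorem{conv}[theo]{Convention}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\begin{document}
\title{Optimal search of AND--OR--majority trees can require polynomial memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much memory a randomized algorithm needs in order to evaluate a read-once tree of AND, OR and three-input majority gates at the least possible cost. The cost is the expected number of leaf queries against the worst assignment, with repeated queries counted. On AND--OR trees with $n$ leaves, a theorem of Ito and Suzuki implies that depth-first search gains nothing from more than $\log n$ bits of memory. We show that general search, in the presence of majority gates, admits no such collapse. For every large $n$ we construct a tree with at most $n$ leaves on which, for all $S\ge\log n$ simultaneously, the best algorithm with $S$ bits of memory exceeds the zero-error randomized complexity by a factor $n^{\Theta(1/\log S)}$, up to constant factors. On these trees, $n^{\Omega(1)}$ bits are necessary even to come within a constant factor of the optimum. The lower bound holds for arbitrary randomized branching programs with two-sided error. For trees without majority gates, we obtain the separation only against a fixed correlated distribution.

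\medskip
Keywords: AND--OR tree, majority gate, randomized complexity, branching program, time--space tradeoff.

MSC: Primary 68Q17, 68T20; Secondary 68W20.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

The value of a game tree can be searched for in two styles. A depth-first algorithm finishes each subtree before it enters another, and so has little to remember. A best-first algorithm, such as SSS$^*$ \cite{St79}, keeps many unfinished subtrees in memory and returns to them later. Can an algorithm with little memory, of any style, always do as well as one with a large memory? We study this question for randomized algorithms facing the worst assignment.

\begin{conv}
A \emph{tree} is a finite rooted tree whose leaves are distinct Boolean variables. Each internal node is an AND node, an OR node, or a MAJ node. The first two kinds have any number $\ge2$ of children. A MAJ node takes the majority value of exactly three children. An \emph{AND--OR tree} is a tree with no MAJ node. Logarithms are to base $2$.
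\end{conv}

Following Saks and Wigderson \cite{SW86}, let $R(T)$ be the \emph{randomized complexity} of $T$. It is the least expected number of queries, against the worst assignment, of a randomized algorithm that always finds the value of the root. We measure memory in the standard nonuniform way.

\begin{defi}\label{defi:space}
Let $T$ be a tree.
\begin{enumerate}
\item \textbf{(Program)} A \emph{(branching) program} on $T$ is a finite directed acyclic graph with a start node. Its sinks are labeled with outputs $0$ or $1$. Every other node is called a \emph{state}. A state is labeled with a leaf of $T$, which it queries, and has one outgoing edge for each answer. The \emph{cost} on an assignment is the number of states visited.
\item \textbf{(Space)} A program has \emph{space $S$} if it has at most $2^S$ states. An \emph{algorithm of space $S$} is a probability distribution on such programs.
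\item \textbf{(Equilibria)} We put
\[
R_{[S]}(T):=\min_A\max_\omega \mathrm{cost}(A,\omega),
\]
where $A$ ranges over the algorithms of space $S$ that never err, $\omega$ ranges over the assignments, and $\mathrm{cost}$ is the expected cost. We define $R^{1/3}_{[S]}(T)$ in the same way, but allow $A$ to err with probability at most $1/3$ on each assignment.
\end{enumerate}
\end{defi}

Queries may be made in any order and may be repeated. Random choices are stored for free. A machine that has $S$ bits of memory, tosses coins as it goes, and makes at most $t$ queries gives an algorithm of space $S+\log t$: add a query counter and fix the coins.

On an AND--OR tree with $n$ leaves, a \emph{directional} algorithm searches depth-first in an order chosen in advance. Its next query depends only on the current leaf and the answer, so it has space $\log n$. Ito and Suzuki proved the following collapse.

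\begin{theo}[\cite{IS24}]\label{theo:is}
On every AND--OR tree, the best randomized depth-first algorithm and the best randomized directional algorithm have the same worst-case expected cost.
\end{theo}

Thus memory beyond $\log n$ bits is useless for depth-first search of AND--OR trees. Ito and Suzuki ask where general algorithms depart from directional ones, and they propose trees with threshold or majority gates as the next objects of study.

General algorithms can be polynomially faster than directional ones. Vereshchagin \cite{Ve98} and Amano \cite{Am11} showed this for AND--OR trees, and it also holds for recursive majority \cite{JKS03,MNSSTX16}. However, those faster algorithms apply a fixed local rule recursively, and still need only $O(\log n)$ bits. They leave open the possibility of a wider collapse, namely that $R_{[S]}(T)=O(R(T))$ for every tree once $S$ is polylogarithmic.

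Lower bounds that depend on memory are scarce for problems with short outputs. The method of Borodin and Cook \cite{BC82} needs many outputs. For Boolean decision problems, the randomized bounds of Beame, Saks, Sun and Vee \cite{BSSV03} exceed the input length by less than a logarithmic factor. Hao, Huang and Liu \cite{HHL26}, in work related to that of Dinur \cite{Di20}, recently proved a polynomial gap between bounded and unbounded memory for a nested collision search in a random oracle. Gao, Ji and Xie \cite{GJX26} gave a total Boolean function whose quantum query advantage requires space. Those two problems were designed for the purpose. We know of no earlier unbounded gap between $R$ and $R_{[S]}$, with $S$ polylogarithmic, for read-once trees.

\subsection{Our goal: Separation by memory}

We show that the wider collapse is false, and we determine the whole tradeoff on one explicit tree.

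\begin{theo}[Main theorem]\label{theo:main}
There is a constant $c>0$ with the following property. For every sufficiently large $n$ there is a tree $T_n$ of AND, OR and MAJ nodes, with at most $n$ leaves, such that for every $S\ge\log n$,
\[
c\,n^{c/\log S}\,R(T_n)\;\le\;R^{1/3}_{[S]}(T_n)\;\le\;R_{[S]}(T_n)\;\le\;5\,n^{1/\log S}\,R(T_n).
\]
\end{theo}

Hence cost $O(R(T_n))$ is attainable if and only if $S=n^{\Omega(1)}$. With polylogarithmic memory the loss is $n^{\Theta(1/\log\log n)}$, which exceeds every power of $\log n$, even if errors are allowed. The theorem compares two costs that are both at most $n$; it is not a superlinear lower bound. We have not tried to optimize $c$.

The theorem comes from a more precise statement about uniform trees.

\begin{defi}\label{defi:trees}
Fix an even integer $M\ge2$. Let $F_0$ be a leaf. For $j\ge0$, let $H_j$ be the AND of $M$ copies of $F_j$. Let $F_{j+1}$ be the OR of $M$ MAJ nodes, each of which has three copies of $H_j$ as children. We call these MAJ nodes the \emph{triples} of $F_{j+1}$, and the $3M$ copies of $H_j$ its \emph{blocks}.
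\end{defi}

\begin{theo}\label{theo:uniform}
Let $h\ge1$ and $U:=(M+5)\bigl(\tfrac79(M+5)^2\bigr)^h$.
\begin{enumerate}
\item $R_{[5Mh]}(H_h)\le U$.
\item There is a distribution $\mu$ on the assignments giving $H_h$ the value $1$ with the following property. Suppose that
\begin{equation}\label{eq:hyp}
2^S\ge M(4M^2)^h\quad\text{and}\quad \eps:=60h\sqrt{S/M}\le 1/200.
\end{equation}
Then every algorithm of space $S$ that errs with probability at most $1/3$ on each assignment has expected cost against $\mu$ at least
\[
\frac M4\Bigl(\frac{19}{24}(1-50\eps)M^2\Bigr)^h .
\]
If in addition $M\ge2^{40}h^2S$, this bound is at least $\frac15(1.01)^hU$.
\end{enumerate}
\end{theo}

The separation lies in the two constants $\frac79=\frac{56}{72}$ and $\frac{19}{24}=\frac{57}{72}$.

\subsection{Technical obstacles}

The reason why memory helps is simple. Suppose that we are looking for a true triple, and the first block that we evaluate in some triple is false. That triple is now less promising than an untouched one, so we put it aside and return only if no other triple succeeds. To return efficiently, we must remember which of the $M$ triples were put aside.

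One would like to say that an algorithm with $S\ll M$ bits cannot do this, and therefore loses a constant factor at each level. There are three difficulties.

\begin{description}
\item[(Obstacle 1)] Two visits to a triple cannot be treated as if both were planned independently of its content. Even a running parity, updated in a forward sweep and undone in a backward sweep, can correlate them with that content.
\item[(Obstacle 2)] An algorithm may evaluate blocks partially, and may interleave its work in any number of subtrees at all levels. It need not have anything like two passes.
\item[(Obstacle 3)] The gap per level is only $57/56$. A composition theorem that loses an unspecified constant factor per level is therefore of no use. Nor can we let an additive error grow by a constant factor per level.
\end{description}

\subsection{Ways to overcome difficulties}

\textbf{Overall strategy.} We use the reluctant assignments of \cite{SW86} and hide one leaf on which the value of the root depends. Hidden leaves of this kind are used in \cite{JKS03,BK18}; see \cite{BD26} for a recent treatment of read-once formulas. As in \cite{BC82}, we take a union bound over the states from which a piece of the computation can start. As in \cite{Di20,HHL26}, the many intermediate discoveries needed for one short output serve as a measure of progress.

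\textbf{Obstacle 1.} We cut a computation in two and look at the first block that the second part visits in each triple. The second part is itself a computation from some state, so about one third of these blocks are true. But in a triple where just one false block has been seen, a new block is true with probability one half. Efficient returns must therefore be balanced by visits to blocks already known to be false. Lemma~\ref{lemm:forget} makes this exact, and it is the central step of the proof.

\textbf{Obstacle 2.} Our induction hypothesis says that, with high probability, \emph{every} piece of the computation obeys a cost bound, whatever its first state. Such a statement survives interleaving.

\textbf{Obstacle 3.} We keep a separate estimate for computations that have made little progress. It makes the additive error grow linearly with the height instead of exponentially.

Section~\ref{sec:def} contains the basic tools. Section~\ref{sec:upper} gives the fast algorithm, and Section~\ref{sec:lower} proves the lower bound and the main theorem. Section~\ref{sec:remark} discusses AND--OR trees and the size of the gap. Three supporting proofs are placed in Section~\ref{sec:appendix}.

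\section{Definitions and Preliminaries}\label{sec:def}

\begin{defi}
A \emph{run} of a program $B$ on an assignment $\omega$ is a sequence $\pi=(s_1,\dots,s_t)$ of states in which each $s_{i+1}$ is the successor of $s_i$ under $\omega$. The first state is arbitrary, and the run may end anywhere. We write $|\pi|=t$.
\end{defi}

\begin{obse}\label{obse:runs}
Let $B$ have space $S$.
\begin{enumerate}
\item A nonempty run on $\omega$ is specified by its first state and its length, for which there are at most $2^{2S}$ choices. There are at most $2^{3S}$ choices if we also specify a cut $\pi=\pi'\pi''$ into two nonempty runs.
\item Fix the values of all leaves outside a subtree. Bypassing the states that query those leaves gives a program of space $S$ on the subtree, the \emph{restriction} of $B$. The part of a run of $B$ that lies in the subtree is a run of the restriction.
\item Suppose that $\omega$ and $\omega'$ differ only at a leaf $\ell$. If a run on $\omega$ is stopped just after its first query to $\ell$, if any, then it is also a run on $\omega'$.
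\end{enumerate}
\end{obse}

\begin{defi}\label{defi:marking}
Let $T$ be a tree.
\begin{enumerate}
\item \textbf{(Random marking)} Each AND node and each OR node chooses one child as its \emph{pivot}. Each MAJ node chooses a \emph{high} child, and then chooses its pivot from the other two children. All choices are uniform, and different nodes choose independently.
\item \textbf{(Assignments $\omega^0,\omega^1$)} To define $\omega^b$, give the root the value $b$ and proceed downward. A pivot inherits the value of its parent. The other children of an AND node get $1$, and those of an OR node get $0$. At a MAJ node, the high child gets $1$ and the remaining child gets $0$.
\item \textbf{(Hitting)} Let $\ell(v)$ be the leaf reached from a node $v$ by following pivots. A run \emph{hits} $v$ if it queries $\ell(v)$.
\end{enumerate}
\end{defi}

The values given to the nodes are their true values under $\omega^b$. The assignments $\omega^0$ and $\omega^1$ differ exactly at $\ell(\mathrm{root})$. We identify a node $v$ with its subtree, and write $\omega^0_v,\omega^1_v$ for the two assignments defined by the marks in that subtree. If $v$ gets the value $b$, its leaves get $\omega^b_v$.

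We need a Hoeffding bound for interleaved searches. Let $X_1,\dots,X_m$ be independent random variables with finite ranges. A \emph{question} about $X_i$ is a function of $X_i$, possibly carrying an extra label, and its \emph{answer} is the value of that function. A \emph{strategy} is a finite decision tree of questions. Its $i$th \emph{history} is the list of its questions about $X_i$, with their answers.

\begin{lemm}\label{lemm:conc}
For each $i$, let the \emph{score} $g_i\in[-b,b]$ be a function of $X_i$ and the $i$th history. Suppose that $\E g_i\le0$ for every strategy that asks only about $X_i$. Then, for every strategy and every $\gamma>0$,
\[
\Pr\Bigl[\sum_i g_i>\gamma\Bigr]\le\exp\Bigl(-\frac{\gamma^2}{2mb^2}\Bigr).
\]
\end{lemm}

This is a version of the direct product arguments of \cite{NRS99,Dr12}. A proof is given in the Appendix.

\section{Algorithms with large memory}\label{sec:upper}

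The following algorithm leaves unpromising subtrees unfinished. This idea also underlies the non-directional algorithms of \cite{SW86,Ve98,GHJM06}.

\begin{defi}[Two-pass algorithm]
To evaluate $H_j$, choose a direction, left to right or right to left, by a fair coin. Evaluate the children recursively in that direction, and stop at the first false one.

To evaluate $F_{j+1}$, choose a direction in the same way. In each triple, independently choose a uniformly random order of the three blocks. Then make two passes over the triples in the chosen direction.
\begin{itemize}
\item \emph{First pass.} Evaluate the first block of the triple. If it is false, mark the triple as \emph{pending} and move on. Otherwise evaluate further blocks until the value of the triple is known.
\item \emph{Second pass.} In each pending triple, evaluate further blocks until its value is known.
\end{itemize}
Return $1$ as soon as a triple is found to be true. Return $0$ if both passes end.
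\end{defi}

\begin{proof}[Proof of Theorem~\ref{theo:uniform} (1)]
The algorithm never errs. Once the coins are fixed, the procedure for $F_{j+1}$ is a decision tree on $3M$ block values, with fewer than $2^{3M}$ internal nodes. Hence the program for $H_h$ has at most $M(M2^{3M})^h\le2^{5Mh}$ states.

Put $b_j=(\frac79(M+5)^2)^j$. We show by induction that the expected cost on $F_j$ is at most $b_j$ if its value is $1$, and at most $3b_j$ if its value is $0$. This is clear for $j=0$. Assume it for $j$, and put $u=(M+5)b_j/2$.

A true $H_j$ costs at most $Mb_j\le2u$. In a false $H_j$, exactly one false child is evaluated, and each true child is evaluated with probability at most $1/2$. So it costs at most $3b_j+(M-1)b_j/2=u$. Each block of $F_{j+1}$ is evaluated at most once, with fresh coins. We may therefore charge $u$ for a false block and $2u$ for a true block.

Consider a triple with exactly one true block. Averaged over its order, its charges in the two passes are
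\[
\tfrac23\cdot u+\tfrac13\cdot4u=2u
\qquad\text{and}\qquad
\tfrac23\bigl(\tfrac12\cdot u+\tfrac12\cdot3u\bigr)=\tfrac43u.
\]
A triple with no true block is charged $u$ in each pass. Hence a false $F_{j+1}$ costs at most $\frac{10}3Mu\le3b_{j+1}$.

Now let $F_{j+1}$ be true. The visit that ends the computation is charged at most $5u$. Apart from that visit, a true triple is charged at most $u$ in the first pass and nothing in the second. Fix a true triple $g$. Its first block is false with probability at most $1/3$. Another triple is visited in the first pass only if it precedes $g$ or the first block of $g$ is false. It is visited in the second pass only if both conditions hold. These two events have probability at most $2/3$ and $1/6$, and are independent of the order inside that triple. The expected cost is thus at most
\[
(M-1)\bigl(\tfrac23\cdot2u+\tfrac16\cdot\tfrac43u\bigr)+6u\le\tfrac{14}9(M+5)u=b_{j+1}.
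\]
This completes the induction. Finally, $H_h$ costs at most $(M+5)b_h=U$.
\end{proof}

\begin{rema}\label{rema:plain}
We also use the \emph{plain} algorithm, which evaluates the tree depth-first from left to right. At a MAJ node it needs two copies of the program for the second child, and one copy for each of the others. On $H_h$ it therefore has at most $M(4M^2)^h$ states. Its cost is at most the number of leaves, which is $M(3M^2)^h\le4^hU$.
\end{rema}

\section{Algorithms with small memory}\label{sec:lower}

\subsection{Outline of the proof}

Until the end of Subsection~\ref{subsec:step}, we fix $M,h,S,\eps$ satisfying \eqref{eq:hyp}. In particular $M>10^8$. Put
\[
\gamma:=\bigl\lceil19\sqrt{SM}\,\bigr\rceil,\qquad \beta:=\tfrac{19}{12}(1-50\eps).
\]
Then $1\le\beta\le2$, $(2h+1)\gamma\le\eps M$, and $\exp(-\gamma^2/(128M))\le2^{-4S}$. Lemma~\ref{lemm:conc} and a union bound give the following.

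\begin{obse}\label{obse:union}
In the setting of Lemma~\ref{lemm:conc}, suppose that $mb^2\le64M$, and consider at most $2^{3S}$ strategies. Except with probability $2^{-S}$, all of them have total score at most $\gamma$.
\end{obse}

Our strategies will follow a program from a given state for a given number of steps, or until it halts. By Observation~\ref{obse:runs} (1), the conclusion then applies to all runs at once.

We prove the next statement by induction on $j$. Probabilities refer to the random marking.

\begin{prop}\label{prop:ind}
For $0\le j\le h$, put
\[
a_j=(\beta M^2/2)^j,\qquad \Delta_j=(2j+1)\gamma,\qquad \delta_j=(4M^2)^j2^{-S}.
\]
Let $B$ be a program of space $S$ on $H_j$. Except with probability $\delta_j$, every run $\pi$ of $B$ on $\omega^1$ satisfies
\[
|\pi|\ge a_j\bigl(k(\pi)-\Delta_j\bigr),
\]
where $k(\pi)$ is the number of children of the root that $\pi$ hits.
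\end{prop}

For $j=0$ the children are leaves, so $|\pi|\ge k(\pi)$. Now assume the proposition for some $j<h$, and write $a,\Delta,\delta$ for $a_j,\Delta_j,\delta_j$. Note that $\Delta$ is an integer and $\Delta+2\gamma\le\eps M$. We normalize lengths by
\[
t(\pi):=\frac{|\pi|}{aM/2},\qquad\text{and we put}\quad K_0:=2\Delta+2\gamma\le2\eps M.
\]

In Subsections~\ref{subsec:price} and \ref{subsec:forget}, $B$ is a fixed program of space $S$ on $F_{j+1}$, and all runs are runs of $B$ on $\omega^0$. Under $\omega^0$ the $M$ high blocks are true. The other $2M$ blocks are false, and we call them \emph{zero blocks}. Let $Z(\pi)$ and $Y(\pi)$ be the numbers of zero blocks and of high blocks that $\pi$ hits. We first price these hits, and then bound how quickly $Z$ can grow along a run. In Subsection~\ref{subsec:step}, one random zero block is made true, and we bound the time needed to hit it.

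\subsection{The price of a block}\label{subsec:price}

\begin{lemm}\label{lemm:price}
Except with probability $3M\delta+2\cdot2^{-S}$, every run $\pi$ satisfies
\begin{align}
t(\pi)&\ge(1-\eps)\bigl(Z(\pi)-K_0\bigr),\label{eq:price1}\\
t(\pi)&\ge Z(\pi)+2Y(\pi)-9\eps M.\label{eq:price2}
\end{align}
\end{lemm}

\begin{proof}
For a block $w$, let $k_w$ be the number of children of $w$ that $\pi$ hits. If $w$ is a zero block, count only up to and including the first query to $\ell(w)$.

Condition on all marks outside $w$. This fixes the value of $w$ and the assignment outside $w$, so the induction hypothesis applies to the restriction of $B$ to $w$. Use Observation~\ref{obse:runs} (2), and also (3) if $w$ is a zero block. By a union bound, except with probability $3M\delta$,
\begin{equation}\label{eq:inblock}
\text{every run makes at least $a(k_w-\Delta)_+$ queries in every block $w$,}
\end{equation}
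where $x_+=\max\{x,0\}$.

For a second estimate, condition instead on all marks except the pivots $X_w$ chosen at the roots of the blocks. The $X_w$ are independent, and a query in $w$ is a question about $X_w$. Define
\[
g_w=\begin{cases}
(1-\eps)\Bigl(\ind{w\text{ is hit}}-\dfrac{\Delta}{M}\Bigr)-\dfrac2M(k_w-\Delta)_+&\text{if $w$ is a zero block},\\[8pt]
\ind{w\text{ is hit}}-\dfrac{k_w}{M}&\text{if $w$ is high}.
\end{cases}
\]
Then $|g_w|\le2$. Consider a strategy that queries only in $w$. Suppose that it hits $K$ children when it is answered according to $\omega^1_w$, which does not depend on $X_w$. Then it hits $w$ with probability $K/M$.

If $w$ is high, then $k_w=K$ and $\E g_w=0$. If $w$ is a zero block and $K\le\Delta$, then clearly $\E g_w\le0$. If $w$ is a zero block and $K>\Delta$, then
\[
\E(k_w-\Delta)_+=\sum_{i=\Delta}^{K-1}\Bigl(1-\frac iM\Bigr)\ge\frac{1-\eps}2(K-\Delta),
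\]
and again $\E g_w\le0$.

Apply Observation~\ref{obse:union} twice, once to the scores of the zero blocks and once to those of the high blocks, setting the other scores to $0$. Except with probability $2\cdot2^{-S}$, both totals are at most $\gamma$ for every run. Let $t_0$ and $t_1$ be the parts of $t(\pi)$ spent in zero blocks and in high blocks. Together with \eqref{eq:inblock}, we obtain
\[
t_0\ge(1-\eps)(Z-2\Delta)-\gamma,\qquad t_1\ge2(Y-\Delta-\gamma).
\]
The first inequality implies \eqref{eq:price1}. Since $Z\le2M$ and $\Delta,\gamma\le\eps M$, we also have $t_0\ge Z-5\eps M$ and $t_1\ge2Y-4\eps M$. Their sum is \eqref{eq:price2}.
\end{proof}

\subsection{The cost of forgetting}\label{subsec:forget}

For the next two lemmas, condition on all marks inside the blocks. Let $X_i$ be the position of the high block in the $i$th triple. The $X_i$ are independent and uniform, and they determine $\omega^0$. A query to $\ell(w)$, for a block $w$, asks whether $w$ is high. All other queries have fixed answers.

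List the blocks of a triple that a run $\pi$ hits, in the order in which they are first hit. The list of their values is the \emph{word} of the triple in $\pi$. It is a prefix of $001$, $010$ or $100$. Define
\[
D(\pi):=\#\{\text{triples with word }0\}-2\,\#\{\text{triples with word }1,\ 01\text{ or }10\}.
\]
Informally, $D$ measures the advantage gained by postponing work. In a triple with word $0$, the missing zero block is expensive to locate. In the triples of the second kind, its position is already known.

\begin{lemm}\label{lemm:words}
Except with probability $2\cdot2^{-S}$, every run satisfies
\begin{align}
Z+2Y&\ge\tfrac32Z-\gamma,\label{eq:words1}\\
Z+2Y&\ge\tfrac53Z-\tfrac13D-\tfrac43\gamma.\label{eq:words2}
\end{align}
\end{lemm}

\begin{proof}
Give a triple the score $\varphi=1$ if its word begins with $0$, and $\varphi=-2$ if it begins with $1$. Give it the score $\psi=1$ if its word begins with $00$, and $\psi=-1$ if it begins with $01$. In all other cases these scores are $0$.

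For a strategy on a single triple, the first block hit is high with probability $1/3$. If it is not, the next new block is high with probability $1/2$. So both scores have mean $0$. By Observation~\ref{obse:union}, except with probability $2\cdot2^{-S}$, every run has $\sum\varphi\le\gamma$ and $\sum\psi\le\gamma$.

The contributions of one triple are as follows.
\[
\begin{array}{c|ccccccccc}
\text{word}&\text{empty}&0&1&00&01&10&001&010&100\\\hline
4Y-Z+\varphi+\psi&0&0&2&0&3&1&4&2&0\\
6Y-2Z+\varphi+3\psi&0&-1&4&0&2&2&6&0&0\\
-D&0&-1&2&0&2&2&0&0&0
\end{array}
\]
Summing over the triples gives $4Y-Z\ge-2\gamma$ and $6Y-2Z\ge-D-4\gamma$. These are \eqref{eq:words1} and \eqref{eq:words2}.
\end{proof}

The next lemma says that postponed work can be completed only by repeating other work.

\begin{lemm}\label{lemm:forget}
Except with probability $2\cdot2^{-S}$, the following holds for every run $\pi$ and every cut $\pi=\pi'\pi''$ into nonempty runs. If $r$ is the number of zero blocks hit by both $\pi'$ and $\pi''$, then
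\begin{equation}\label{eq:forget}
D(\pi')\le2M-Z(\pi)+3r+12\gamma.
\end{equation}
\end{lemm}

\begin{proof}
The \emph{entry} of a triple is the first of its blocks that $\pi''$ hits, if there is one. For a triple with an entry, let $\xi\in\{0,1\}$ be the value of the entry. Let $p$ be the probability that this block is high when the high position is uniform among the positions consistent with what $\pi'$ saw in the triple. The sums below range over the triples with an entry, and all other triples get score $0$.

First regard the whole of $\pi$ as a strategy, labeling each question according to whether it belongs to $\pi'$ or to $\pi''$. Use the score $p-\xi$. For any strategy on a single triple, $\xi$ is the answer to the first question with the second label, and $p$ is its conditional expectation given the earlier answers. So this score has mean $0$.

Next regard $\pi''$ alone as a strategy, started from its own first state. Use the score $\xi-1/3$. Now $\xi$ is the answer to the very first question about the triple, so this score also has mean $0$.

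By Observation~\ref{obse:union}, except with probability $2\cdot2^{-S}$, both totals are at most $\gamma$ for all runs and cuts. Adding them gives
\begin{equation}\label{eq:aim}
\sum\bigl(p-\tfrac13\bigr)\le2\gamma.
\end{equation}
The possible values of $p$ are $0$, $\frac13$, $\frac12$ and $1$. Let $n_p$ be the number of entries with a given $p$. Then \eqref{eq:aim} implies $n_{1/2}\le2n_0+12\gamma$.

Let $x$ be the number of triples with word $0$ in $\pi'$, and let $y$ be the number with word $1$, $01$ or $10$ in $\pi'$. Thus $D(\pi')=x-2y$. An entry with $p=0$ is either a zero block already hit by $\pi'$, or a new block in one of those $y$ triples. Hence $n_0\le r+y$.

For a triple with word $0$ in $\pi'$, there are three possibilities. It may have no entry, in which case $\pi$ misses its second zero block. Its entry may be the zero block already hit. Otherwise its entry is new, and $p=\frac12$. Therefore
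\[
x\le\bigl(2M-Z(\pi)\bigr)+r+n_{1/2}\le2M-Z(\pi)+3r+2y+12\gamma.\qedhere
\]
\end{proof}

We now combine the three lemmas into a statement about the times at which zero blocks are hit.

\begin{defi}\label{defi:slow}
Let $0\le K\le2M$. A sequence $\tau_1,\dots,\tau_K\in[0,7M]$ is \emph{slow} if it satisfies
\begin{align}
\tau_k&\ge(1-\eps)(k-K_0)&&(1\le k\le K),\label{eq:s1}\\
\tau_k&\ge\tfrac32k-17\eps M&&(1\le k\le K),\label{eq:s2}\\
\tau_k+\tau_{k'}&\ge\tfrac53k+\tfrac73k'-\tfrac43M-34\eps M&&(1\le k<k'\le K).\label{eq:s3}
\end{align}
We put $\tau_0=0$. For a run $\pi$, let $\pi_k$ be its shortest prefix that hits $k$ zero blocks. The \emph{timing} of $\pi$ is the sequence $\tau_k=\min\{t(\pi_k),7M\}$, $1\le k\le Z(\pi)$.
\end{defi}

\begin{lemm}\label{lemm:timing}
Except with probability $3M\delta+6\cdot2^{-S}$, the timing of every run is slow.
\end{lemm}

\begin{proof}
Assume the conclusions of Lemmas~\ref{lemm:price}, \ref{lemm:words} and \ref{lemm:forget}. The right-hand sides of \eqref{eq:s1}--\eqref{eq:s3} are less than $7M$, so it suffices to prove these inequalities with $t(\pi_k)$ in place of $\tau_k$. Then \eqref{eq:s1} is \eqref{eq:price1}, and \eqref{eq:s2} follows from \eqref{eq:price2} and \eqref{eq:words1}.

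For \eqref{eq:s3}, write $\pi_{k'}=\pi_k\pi''$, and let $r$ be as in Lemma~\ref{lemm:forget}. By \eqref{eq:price2} and \eqref{eq:words2},
\begin{equation}\label{eq:first}
t(\pi_k)\ge\tfrac53k-\tfrac13D(\pi_k)-9\eps M-\tfrac43\gamma.
\end{equation}
To bound $t(\pi_{k'})$, apply \eqref{eq:price2} to $\pi_k$ and to $\pi''$ separately. The $r$ repeated zero blocks are then paid for twice:
\begin{align*}
t(\pi_{k'})&\ge k'+2Y(\pi_{k'})+r-18\eps M\\
&\ge\tfrac53k'-\tfrac13D(\pi_{k'})+r-18\eps M-\tfrac43\gamma\qquad\text{[by \eqref{eq:words2}]}.
\end{align*}
Every triple with word $0$ contains a zero block that has not been hit, so $D(\pi_{k'})\le2M-k'$. By \eqref{eq:forget}, $r\ge\frac13D(\pi_k)-\frac13(2M-k')-4\gamma$. Hence
\begin{equation}\label{eq:second}
t(\pi_{k'})\ge\tfrac73k'-\tfrac43M+\tfrac13D(\pi_k)-18\eps M-\tfrac{16}3\gamma.
\end{equation}
Add \eqref{eq:first} and \eqref{eq:second}. The terms $D(\pi_k)$ cancel, and $\gamma\le\eps M$ gives \eqref{eq:s3}.
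\end{proof}

\begin{rema}
Inequality \eqref{eq:s3} is the one that excludes the two-pass algorithm. At prices $1$ and $2$ for false and true blocks, that algorithm reaches $k\approx\frac43M$ at time $2M$ and $k'=2M$ at time $\frac{10}3M$. These times add up to $\frac{48}9M$, whereas \eqref{eq:s3} demands about $\frac{50}9M$ when $\eps$ is small.
\end{rema}

\subsection{The induction step}\label{subsec:step}

The following lemma is an elementary summation, carried out in the Appendix.

\begin{lemm}\label{lemm:sum}
Every slow sequence $\tau_1,\dots,\tau_K$ satisfies
\[
\sum_{k=1}^{2M}\tau_{\min\{k,K\}}\ge\beta M(K-K_0).
\]
\end{lemm}

\begin{proof}[Proof of Proposition~\ref{prop:ind} for $j+1$]
Let $B$ be a program of space $S$ on $H_{j+1}$. The children $v_1,\dots,v_M$ of the root are copies of $F_{j+1}$. By the zero blocks of $v_i$ we mean its $2M$ blocks that are not high.

Let $B_i$ be the restriction of $B$ to $v_i$, with the other leaves set according to $\omega^1$. It is independent of the marks in $v_i$. By Lemma~\ref{lemm:timing}, except with probability $M(3M\delta+6\cdot2^{-S})$,
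\begin{equation}\label{eq:good}
\text{for every $i$, every run of $B_i$ on $\omega^0_{v_i}$ has slow timing.}
\end{equation}

For a second estimate, condition on all marks inside the blocks and on the choice of the high blocks. This fixes every $\omega^0_{v_i}$. Let $X_i$ be the block that contains $\ell(v_i)$. The $X_i$ are independent, and each is uniform on the zero blocks of $v_i$. The assignment $\omega^1_{v_i}$ is $\omega^0_{v_i}$ with the leaf $\ell(X_i)$ flipped.

We use questions $(w,\tau)$, meaning ``is $X_i=w$?'', where $w$ is a zero block of $v_i$ and $\tau\in[0,7M]$ is a label. Discard the part of a history after its first ``yes'', and let $(w_1,\tau_1),\dots,(w_K,\tau_K)$ be the questions that remain. Call the history \emph{valid} if $w_1,\dots,w_K$ are distinct and $\tau_1,\dots,\tau_K$ is slow. Put
\[
g_i=\beta\Bigl(\ind{\text{some answer is yes}}-\frac{K_0}{2M}\Bigr)-\frac{\tau_K}{M}
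\]
for a valid history, and $g_i=-8$ otherwise. Then $|g_i|\le8$.

\medskip\noindent
\textbf{Claim.} Every strategy that asks only about $X_i$ has $\E g_i\le0$.

\medskip
Such a strategy follows a fixed list of questions until it hears ``yes''. Truncating the list to its longest valid prefix cannot lower the score. Let this prefix have length $K$. For each $k\le K$, the $k$th answer is the first ``yes'' with probability $1/(2M)$. Hence
\[
\E g_i\le\beta\,\frac{K-K_0}{2M}-\frac1{2M^2}\sum_{k=1}^{2M}\tau_{\min\{k,K\}}\le0
\]
by Lemma~\ref{lemm:sum}. This proves the claim.

\medskip
A run $\pi$ of $B$ on $\omega^1$, with given first state and length, defines a strategy as follows. Suppose that it hits a zero block $w$ of $v_i$ for the first time, and has not previously hit $X_i$. It then asks $(w,\tau)$ with $\tau=\min\{2q/(aM),7M\}$, where $q$ is the number of its queries in $v_i$ so far, including the present one. The answers to all other queries are determined by the conditioning and by the earlier answers. By Observation~\ref{obse:union}, except with probability $2^{-S}$, every run has $\sum_ig_i\le\gamma$.

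Assume this and \eqref{eq:good}. By Observation~\ref{obse:runs} (2) and (3), the part of $\pi$ in $v_i$, stopped after the first query to $\ell(v_i)$, is a run of $B_i$ on $\omega^0_{v_i}$. The labels in the $i$th history form the timing of that run. So all histories are valid.

Exactly $k(\pi)$ histories contain a ``yes'', and the last labels of the histories add up to at most $t(\pi)$. Therefore $\sum_ig_i\le\gamma$ gives
\[
t(\pi)\ge\beta M\bigl(k(\pi)-K_0/2\bigr)-M\gamma\ge\beta M\bigl(k(\pi)-\Delta-2\gamma\bigr).
\]
This says that $|\pi|\ge a_{j+1}(k(\pi)-\Delta_{j+1})$. The total probability of failure is at most $3M^2\delta_j+7M2^{-S}\le\delta_{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:uniform} (2)]
Let $\mu$ be the distribution of $\omega^1$ on $H_h$. Draw a program from the given algorithm, and let $\pi$ be its complete run on $\omega^1$ from the start node.

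With probability at least $1/3$, the program is correct on both $\omega^0$ and $\omega^1$. In that case $\pi$ hits the root. The pivot of the root is independent of $\omega^1$ and of the marks below the root, so $\pi$ hits the root with probability exactly $\E k(\pi)/M$. Thus $\E k(\pi)\ge M/3$.

By \eqref{eq:hyp}, $\delta_h\le1/M$. Since $k(\pi)\le M$ always, Proposition~\ref{prop:ind} gives
\[
\E|\pi|\ge a_h\bigl(\E k(\pi)-\Delta_h-M\delta_h\bigr)\ge a_h\bigl(M/3-\eps M-1\bigr)\ge a_hM/4.
\]
This is the stated bound. If $M\ge2^{40}h^2S$, then $1-50\eps\ge0.997$. The last assertion follows from $\frac M4\ge\frac{M+5}5$ and
\[
\frac{57}{56}\cdot0.997\cdot\Bigl(\frac M{M+5}\Bigr)^2\ge1.01.\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}\label{subsec:main}

We place trees of many different widths under one AND node, so that each amount of memory meets a tree that is too wide for it.

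Let $n$ be large, and put $L=\lfloor(\log n)/10\rfloor$ and $N=2^{5L}$. For each integer $h$ with $1\le h\le L/(4\log L)$, let $V_h$ be the tree $H_h$ built with
\[
M=M_h:=2^{\lfloor L/h\rfloor}\ge L^4/2.
\]
Let $U_h$ be the corresponding value of $U$. Then
\begin{equation}\label{eq:size}
1\le U_h\le M_h(4M_h^2)^h\le M_h^{4h}\le2^{4L}.
\end{equation}
Put $m_h=\lceil N/(h^2U_h)\rceil$. Since $h^2U_h\le N$, we have
\[
N/h^2\le m_hU_h\le2N/h^2,\qquad\text{and so}\qquad\sum_hm_h\le\sum_hm_hU_h\le4N.
\]

Let $T_n$ be the AND of $N$ single leaves together with $m_h$ copies of $V_h$ for every $h$. By \eqref{eq:size}, it has at most $5\cdot2^{9L}\le n$ leaves. On the all-ones assignment, a zero-error algorithm must read all $N$ single leaves. Together with Theorem~\ref{theo:uniform} (1), this gives
\begin{equation}\label{eq:R}
N\le R(T_n)\le5N.
\end{equation}
Now fix $S\ge\log n$.

\medskip\noindent
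\textbf{Lower bound.} Put $h=\lfloor L/(4\log S)\rfloor$, and consider an algorithm of space $S$ with error at most $1/3$. On the all-ones assignment it reads each single leaf with probability at least $1/3$. So its cost is at least $N/3$, which is all we need if $h=0$.

Suppose that $h\ge1$. Then $V_h$ occurs in $T_n$, because $S\ge L$. Since $h\le S$ and $S$ is large, $M_h\ge S^4/2\ge2^{40}h^2S$. Also $2^S\ge n\ge M_h(4M_h^2)^h$. Thus Theorem~\ref{theo:uniform} (2) applies to $V_h$.

Assign the copies of $V_h$ independently according to $\mu$, and set all other leaves to $1$. If everything outside one copy is fixed, the restricted algorithm evaluates that copy with space $S$ and error at most $1/3$. It therefore makes at least $\frac15(1.01)^hU_h$ queries there in expectation. Summing over the copies, the cost is at least $(1.01)^hN/(5h^2)$.

In both cases the cost is at least $c_0(1.005)^hN$ for an absolute constant $c_0>0$. Since $h\ge\frac{\log n}{50\log S}-1$, the first inequality of Theorem~\ref{theo:main} follows from \eqref{eq:R}. The second inequality is immediate from the definitions.

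\medskip\noindent
\textbf{Upper bound.} Evaluate the children of the root one after another. On a copy of $V_h$, use the two-pass algorithm if $5M_hh\le S/4$, and the plain algorithm of Remark~\ref{rema:plain} otherwise. The number of states is at most
\[
4N\cdot2^{S/4}+5\cdot2^{9L}\le4\cdot2^{3S/4}+5\cdot2^{9S/10}\le2^S.
\]
If the plain algorithm is used on $V_h$, then $M_h^2\ge20hM_h>S$, and hence $h<2L/\log S$. The total cost is therefore at most
\[
N+4^{2L/\log S}\sum_hm_hU_h\le5N\,n^{1/\log S}\le5\,n^{1/\log S}R(T_n).
\]
This completes the proof of Theorem~\ref{theo:main}. \qed

\section{Concluding remarks}\label{sec:remark}

Majority gates can be removed if the worst assignment is replaced by a fixed distribution.

\begin{coro}\label{coro:andor}
There is a constant $c'>0$ such that, for every large $n$ and every $S\ge\log n$, there exist an AND--OR tree with at most $n$ leaves, a distribution $\nu$ on its assignments, and a zero-error algorithm $A$ with the following property. Every algorithm of space $S$ that errs with probability at most $1/3$ on each assignment costs at least $c'n^{c'/\log S}$ times as much as $A$ against $\nu$.
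\end{coro}

\begin{proof}
Take $h$ as in the lower bound of Subsection~\ref{subsec:main}. If $h=0$, a single leaf suffices. Otherwise, replace every $\mathrm{MAJ}(x,y,z)$ in $V_h$ by $(x\wedge y)\vee(x\wedge z)\vee(y\wedge z)$, using two separate copies of each subtree. The resulting AND--OR tree has $M_h(6M_h^2)^h\le2^{4L}\le n$ leaves. To define $\nu$, draw an assignment from $\mu$ and give each copy of a leaf the value of its original.

Relabeling each query by the original leaf turns an algorithm for the new tree into one for $V_h$, with the same space and error. So an algorithm of space $S$ costs at least $\frac15(1.01)^hU_h$ against $\nu$.

Let $A$ run the two-pass algorithm, reading one designated copy of each leaf. If that algorithm returns $1$, it has read a set of leaves that forces $V_h$ to be true. One suitable copy of each of these leaves forces the new tree to be true. Then $A$ reads those copies, and returns $1$ if they are all $1$. In every other case it reads the whole tree, which never happens under $\nu$. Thus $A$ never errs, and it costs at most $2U_h$ against $\nu$.
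\end{proof}

Next we ask whether a polynomial gap was to be expected. Call a tree \emph{layered} if all its leaves have the same depth, and all nodes of the same depth carry the same gate, of fan-in at most three. When $M$ is a power of two, $H_h$ becomes layered after its wide gates are split into binary ones. For this class, the exponent $1/\log S$ is best possible up to a factor $O(\log\log S)$.

\begin{prop}\label{prop:layered}
Let $T$ be a layered tree with $n$ leaves, where $n$ is sufficiently large, and let $\log^2n\le S\le n$. Then
\[
R^{1/3}_{[S]}(T)\le n^{O(\log\log S/\log S)}R(T).
\]
\end{prop}

This is a direct consequence of the composition theorem of Pednekar and Podder \cite{PP26}; see the Appendix. None of our other results depends on that theorem.

We leave two questions open. The first is whether Theorem~\ref{theo:main} holds for AND--OR trees against the worst assignment, or whether Theorem~\ref{theo:is} is instead part of a wider collapse for those trees. Corollary~\ref{coro:andor} does not decide this, because $\nu$ need not be a hardest distribution. The second is whether the factor $\log\log S$ in Proposition~\ref{prop:layered} can be removed.

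\section{Appendix}\label{sec:appendix}

\subsection{Proof of Lemma~\ref{lemm:conc}}

Let $\lambda=\gamma/(mb^2)$. For a possible $i$th history $\eta$, put
\[
W_i(\eta)=\sup\E\bigl[e^{\lambda g_i}\mid X_i\text{ is consistent with }\eta\bigr],
\]
where the supremum is over all strategies that continue $\eta$ by asking only about $X_i$. By the hypothesis and Hoeffding's lemma, $W_i(\emptyset)\le e^{\lambda^2b^2/2}$.

Now follow an arbitrary strategy, with current histories $\eta_1,\dots,\eta_m$. Given the answers so far, the $X_i$ are still independent, each conditioned only on its own history. Suppose that the next question is about $X_i$. Asking it and then continuing in the best way is among the options in the definition of $W_i(\eta_i)$. Hence this question does not increase the conditional expectation of $W_i$, and $\prod_iW_i(\eta_i)$ is a supermartingale.

Stopping is also among the options. So at the end, by conditional independence, the conditional expectation of $\exp(\lambda\sum_ig_i)$ is at most $\prod_iW_i(\eta_i)$. It follows that $\E\exp(\lambda\sum_ig_i)\le e^{m\lambda^2b^2/2}$. Markov's inequality completes the proof. \qed

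\subsection{Proof of Lemma~\ref{lemm:sum}}

Let $Q$ denote the sum. We repeatedly use that $\sum_{k=x+1}^{y}f(k)\ge\int_x^yf$ for integers $x\le y$ and nondecreasing $f$. If $K\le K_0$, there is nothing to prove.

\medskip\noindent
\textbf{Case 1: $K_0<K\le M/2$.} By \eqref{eq:s1} and $\tau_k\ge0$,
\[
Q\ge(1-\eps)(K-K_0)\Bigl(2M-\frac{K+K_0}2\Bigr)\ge\frac{19}{12}M(K-K_0),
\]
because $\eps\le1/200$ and $K_0\le M/100$.

\medskip\noindent
\textbf{Case 2: $M/2<K\le3M/2$.} By \eqref{eq:s2},
\[
Q+34\eps M^2\ge\frac32\Bigl(2MK-\frac{K^2}2\Bigr)\ge\frac{15}8MK\ge\frac{19}{12}MK.
\]

\medskip\noindent
\textbf{Case 3: $K>3M/2$.} Use \eqref{eq:s2} for $k\le M$. For $M<k\le3M/2$, pair the terms $k$ and $k+M/2$, and use \eqref{eq:s3} with $k'=\min\{k+M/2,K\}>k$. This gives
\begin{align*}
Q+34\eps M^2
&\ge\frac32\sum_{k\le M}k+\frac53\sum_{M<k\le3M/2}k+\frac73\sum_{3M/2<k\le2M}\min\{k,K\}-\frac23M^2\\
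&\ge\Bigl(\frac34+\frac{25}{24}+\frac{49}{24}-\frac23\Bigr)M^2-\frac76(2M-K)^2\\
&=\frac{19}6M^2-\frac76(2M-K)^2\\
&\ge\frac{19}6M^2-\frac{19}{12}M(2M-K)=\frac{19}{12}MK.
\end{align*}

In Cases 2 and 3 we have $M<2K$. Hence $Q\ge(\frac{19}{12}-68\eps)MK\ge\beta MK$, as required. \qed

\subsection{Proof of Proposition~\ref{prop:layered}}

Let $\rho(f)$ be the least worst-case number of queries of a randomized decision tree that computes $f$ with error at most $1/3$. Pednekar and Podder \cite[Result 1]{PP26} prove that there is an absolute constant $C$ such that
\begin{equation}\label{eq:pp}
\rho(f\circ g)\ge\frac{\rho(f)\,\rho(g)}{C\log(m+1)}
\end{equation}
for all Boolean functions $f$ and $g$, where $m$ is the number of inputs of $f$.

Cut $T$ into slices of $\lfloor(\log S)/8\rfloor$ levels, the last slice possibly being shorter. Then $T=f_1\circ\dots\circ f_q$, where $q=O(\log n/\log S)$ and each $f_i$ has at most $m:=S^{1/4}$ inputs. By Markov's inequality, $\rho(T)\le3R(T)$. Repeated use of \eqref{eq:pp} gives
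\[
\prod_i\rho(f_i)\le(\log S)^{O(q)}R(T).
\]

Evaluate a copy of $f_i$ by taking the majority of $O(\log m)$ independent trials of its optimal randomized decision tree, answering each query by a recursive call. If each call errs with probability at most $1/(10m)$, then a trial errs with probability at most $1/3+1/10$. The majority therefore again errs with probability at most $1/(10m)$. The total cost is at most
\[
(\log S)^{O(q)}\prod_i\rho(f_i)\le n^{O(\log\log S/\log S)}R(T).
\]

Fix independent coins in advance for every possible call. In each slice, the program stores the number of the current trial, the votes so far, and the answers received in the current trial. These data also identify the current call. They take $O(qm)=O(S^{3/4})$ bits in total, which is at most $S$ for large $n$. \qed

\end{document}
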